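\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsfonts,mathtools}
\usepackage{algorithm,algpseudocode,enumerate,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\algorithmicrequire}{\textbf{Input}}
\renewcommand{\algorithmicensure}{\textbf{Output}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\Eu}{\mathsf{E}}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title[Multiplications in Quaternion Matrix Inversion]{The Least Number of Multiplications in Size-Independent Formulae for Quaternion Matrix Inversion}
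\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many matrix multiplications are needed to invert a generic $n\times n$ quaternion matrix by a Frobenius-type algorithm, that is, by a branch-free sequence of operations on its $n\times n$ components that does not depend on $n$. Inversions, linear combinations, transpositions and conjugations are not counted. If the algorithm has to be valid for every $n\ge1$, the minimum is five real multiplications, or three complex ones. Hence the complex algorithm of Chen, Uhlmann and Ye cannot be improved in this respect, while the thirteen multiplications stated for their real algorithm can be lowered to five and no further. The lower bound rests on the irrationality of a square root. If the algorithm has to be valid only for $n\ge2$, the minimum drops to one. The savings are paid for by extra inversions and do not lead to faster algorithms.
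\end{abstract}

\maketitle

\section{Introduction}
The quaternions $\HH$ form the only noncommutative associative division algebra of finite dimension over $\RR$. Matrices over $\HH$ have a well-developed theory \cite{Zhang97}, and they occur in mechanics and in signal and color image processing. Since most numerical libraries offer only real and complex arithmetic, a computation with a quaternion matrix is usually reduced to computations with real or complex matrices \cite{WLZZ18}.

For inversion, the most economical reductions to matrices of the same size that we know of are due to Chen, Uhlmann and Ye \cite{CUY23}, who improve on Turner \cite{Turner09}. Their complex algorithm takes $2$ inversions and $3$ multiplications. Their real algorithm takes $4$ inversions and $13$ multiplications.\footnote{This count treats two expressions of the form $X^{-1}Y$ as inversions. We count such an expression as one inversion and one multiplication, which gives $15$.} Their optimality theorem concerns the number of inversions when multiplications are free.

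This paper settles the complementary question: \emph{how many multiplications are needed when inversions are free?} We consider branch-free algorithms that treat the $n\times n$ components as indivisible objects and are the same for every $n$. Transpositions and conjugations are free as well. The answer has two parts.
\begin{enumerate}[(i)]
\item Among algorithms valid for all $n\ge1$, as those of \cite{CUY23,Turner09} are, the minimum is \emph{five} real multiplications or \emph{three} complex ones (Theorem~\ref{thm:main}).
\item Among algorithms valid for all $n\ge2$, the minimum is \emph{one} multiplication over either field (Theorem~\ref{thm:one}).
\end{enumerate}
Our main result is the lower bound in (i). It applies to every algorithm of this kind that is valid for arbitrarily large $n$ and does not break down on all diagonal matrices. It also shows that, in the same model without conjugations, the six multiplications in Strassen's formula for the inverse of a $2\times2$ block matrix can be lowered to five but not to four (Corollary~\ref{cor:block}).

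The paper is organized as follows. We first review what is known about exchanging multiplications for inversions, and we fix the model of computation. We then construct an algorithm with five real multiplications, prove the lower bound, and show what changes when the size $n=1$ is excluded. At the end we compare our counts with those in the literature.

\section{Background}
The Frobenius formula for a complex matrix,
\begin{equation}\label{eq:frob}
(A+iB)^{-1}=(A+BA^{-1}B)^{-1}-iA^{-1}B(A+BA^{-1}B)^{-1},
\end{equation}
takes $2$ real inversions and $3$ real multiplications. It was analyzed by Dai, Lim and Ye \cite{DLY22}. Strassen's formula \cite{Strassen69} for a general $2\times2$ block matrix takes $2$ inversions and $6$ multiplications. For a single quaternion, with multiplications and divisions counted together, the cost of inversion was studied by Bl\"aser \cite{Blaser02}.

Lower bounds on inversions go back to Reutenauer \cite{Reutenauer96}, who proved that an entry of the inverse of a $d\times d$ matrix of noncommuting variables needs $d$ nested inversions; see also \cite{HW15}. Theorem~4.4 of \cite{CUY23} states that a quaternion matrix needs two complex inversions.\footnote{The proof given there applies \cite[Lemma~4.2]{CUY23} over $\CC$, where that lemma fails: if $N=((A+iB)(A-iB))^{-1}$, then $2(A+BA^{-1}B)^{-1}=(A-iB)N+N(A+iB)$. For size-independent algorithms without transpositions, the statement follows from Reutenauer's theorem with $d=2$. We do not use it.}

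Lower bounds on multiplications are delicate, because inversions can imitate certain products. One form of Hua's identity \cite{Hua49} is
\[
BA^{-1}B=B-\bigl(B^{-1}+(A-B)^{-1}\bigr)^{-1}.
\]
If $B$ is also invertible, then \eqref{eq:frob} may be rewritten as
\begin{equation}\label{eq:frob2}
(A+iB)^{-1}=(A+BA^{-1}B)^{-1}-i(B+AB^{-1}A)^{-1}.
\end{equation}
Thus a generic complex matrix can be inverted with no multiplication at all.\footnote{The proof of Theorem~2.5 in the arXiv version of \cite{DLY22} asserts that three multiplications are needed however many inversions are used. The two displayed identities refute that step. They do not contradict the statement of the theorem about the total number of operations.}

Hua's identity ties our problem to Jordan algebras. Goldstein, Guralnick, Small and Zelmanov \cite{GGSZ06} used this link to classify the additive subgroups of a division ring of characteristic other than $2$ that are closed under inversion. Our upper bounds belong to that circle of ideas. In particular, the one-multiplication algorithm is an explicit matrix counterpart of their classification, and its proof adapts commutator arguments familiar from the Cartan--Brauer--Hua theorem and from Herstein's work \cite{Herstein69}.

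The lower bound borrows three standard tools: expansion of an algorithm in power series \cite{Strassen73}, invariance of Jordan expressions under reversal of words \cite{Cohn54}, and divided differences of noncommutative rational functions \cite{KVV10}. The quadratic terms of the expansion show only that three real multiplications are needed. The passage from three to five is the new part of the argument.

\section{Quaternion Matrices and Algorithms}\label{sec:model}
We write $Z\in M_n(\HH)$ as
\[
Z=A+iB+jC+kD=Z_1+Z_2j,\qquad Z_1=A+iB,\quad Z_2=C+iD,
\]
with $A,B,C,D\in M_n(\RR)$. The transpose $Z^\tp$ is obtained by transposing the four components.

A \emph{real algorithm} is a finite list of steps that does not depend on $n$. It starts from $A,B,C,D$ and the identity matrix $I$. Each further step is one of the following:
\begin{itemize}
\item a linear combination of earlier steps, with fixed real coefficients;
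\item the transpose of an earlier step;
\item the inverse of an earlier step;
\item the product of two earlier steps.
\end{itemize}
Only steps of the last kind are called \emph{multiplications}. Four of the steps are the components of the output. A \emph{complex algorithm} may also use complex coefficients and entrywise conjugation. Real and imaginary parts are then free, so it does not matter whether it starts from $A,B,C,D$ or from $Z_1,Z_2$.

An algorithm is \emph{applicable} to $Z$ if every matrix that it has to invert is invertible. It is \emph{valid in size $n$} if it is applicable to some $Z\in M_n(\HH)$ and returns $Z^{-1}$ for every such $Z$.

We shall use two simple facts. First, the inputs of size $n$ to which an algorithm is applicable form a Zariski open subset of $\RR^{4n^2}$, and the output is rational on it. Hence an algorithm that returns $Z^{-1}$ on a nonempty open set is valid in size $n$. Second, all steps respect direct sums. Hence an algorithm that is applicable to some diagonal matrix is applicable to some $q\in\HH$, and so to $qI$ in every size. If it is also valid in arbitrarily large sizes, then padding $Z$ to $Z\oplus qI$ shows that it is valid in every size $n\ge1$.

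\section{Inverting Quaternion Matrices}
For square matrices $U,V,X$ we put
\[
[U,V]=UV-VU,\qquad U\circ V=UV+VU,\qquad \{U,X,V\}=UXV+VXU.
\]
The triple product, and with it $UXU=\frac12\{U,X,U\}$, is obtained from the Jordan product $\circ$ by
\begin{equation}\label{eq:triple}
2\{U,X,V\}=(U\circ X)\circ V+(X\circ V)\circ U-(V\circ U)\circ X.
\end{equation}
The following version of Hua's identity lets us use Jordan products free of charge.

\begin{lemma}\label{lem:jordan}
Consider an algorithm that may also form Jordan products, and finitely many inputs to which it is applicable. The Jordan products can be replaced by inversions and linear combinations, so that the new algorithm is applicable to these inputs and has the same output wherever it is applicable.
\end{lemma}
\begin{proof}
We have $2\,U\circ V=(U+V)^2-(U-V)^2$. If $X+\lambda I$ and $X+(\lambda+1)I$ are invertible, then
\[
X^2=\Bigl((X+\lambda I)^{-1}-\bigl(X+(\lambda+1)I\bigr)^{-1}\Bigr)^{-1}-(2\lambda+1)X-\lambda(\lambda+1)I .
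\]
Only finitely many matrices are squared on the given inputs, so any large integer $\lambda$ will do.
\end{proof}

\subsection{An algorithm over \texorpdfstring{$M_n(\RR)$}{the reals} with five multiplications}
We start from the inversion formulae of \cite[Lemma~4.1]{CUY23}. If $Z_1$, $Z_2$ and
\begin{equation}\label{eq:schur}
S_1=Z_1+Z_2\overline{Z_1}^{\,-1}\overline{Z_2},\qquad S_2=Z_2+Z_1\overline{Z_2}^{\,-1}\overline{Z_1}
\end{equation}
are invertible, then $Z^{-1}=S_1^{-1}-jS_2^{-1}$. Indeed, $Z(Y_1+jY_2)=I$ means that $Z_1Y_1-Z_2Y_2=I$ and $\overline{Z_2}Y_1+\overline{Z_1}Y_2=0$. Since $S_2=S_1\overline{Z_2}^{\,-1}\overline{Z_1}$, these equations hold for $Y_1=S_1^{-1}$ and $Y_2=-S_2^{-1}$.

The next lemma moves the inverse in the middle of the products in \eqref{eq:schur} onto $A$.

\begin{lemma}\label{lem:pivot}
Let $A,Y,U,V\in M_n(\CC)$ with $A$ and $Y$ invertible. Put $\langle U,V\rangle=UA^{-1}V$ and $Q(X)=A(Y^{-1}XY^{-1})A$. Then
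\begin{equation}\label{eq:pivot}
2\,UY^{-1}V=\bigl\{U,A^{-1},Q(\langle V,Y\rangle)\bigr\}+\bigl\{V,A^{-1},Q(\langle Y,U\rangle)\bigr\}-\bigl\{Q(Y),A^{-1},\langle V,U\rangle\bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
We have $Q(\langle V,Y\rangle)=AY^{-1}V$, $Q(\langle Y,U\rangle)=UY^{-1}A$ and $Q(Y)=AY^{-1}A$. With $N=AY^{-1}VA^{-1}U$ and $N'=VA^{-1}UY^{-1}A$, the three triple products are therefore $UY^{-1}V+N$, $UY^{-1}V+N'$ and $N+N'$.
\end{proof}

\begin{algorithm}[!htbp]
\caption{inversion with five real multiplications}\label{alg:five}
\begin{algorithmic}[1]
\Require generic $Z=A+iB+jC+kD\in M_n(\HH)$
\Ensure $Z^{-1}$
\State compute $P_1=A^{-1}\cdot B$ and $P_2=A^{-1}\cdot C$.
\State compute $\langle C,B\rangle=C\cdot P_1$, $\langle D,B\rangle=D\cdot P_1$, $\langle D,C\rangle=D\cdot P_2$.
\State compute the other $\langle U,V\rangle$ with $U,V$ among $B,C,D$ from $\langle U,V\rangle+\langle V,U\rangle=\{U,A^{-1},V\}$.
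\State compute $\overline{Z_1}^{\,-1}$ and $\overline{Z_2}^{\,-1}$ by \eqref{eq:frob2}.
\State compute $S_1$ and $S_2$ by \eqref{eq:schur} and \eqref{eq:pivot}.
\State compute $S_1^{-1}$ and $S_2^{-1}$ by \eqref{eq:frob2}.
\State\Return $S_1^{-1}-jS_2^{-1}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:five}
Algorithm~\ref{alg:five} can be carried out as a real algorithm with five multiplications that is valid in every size $n\ge1$.
\end{proposition}
\begin{proof}
Lines 1 and 2 contain five multiplications. Since $\langle A,U\rangle=\langle U,A\rangle=U$, after line 3 we know $\langle U,V\rangle$ for all $U,V$ in the complex span of $A,B,C,D$. We store a complex matrix as a pair of real ones. By trilinearity, a complex triple product is a linear combination of real triple products. Hence lines 3--7 use only real inversions, linear combinations and, by \eqref{eq:triple}, Jordan products.

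For $n=1$ and $Z=1+i+j+k$ we have $Z_1=Z_2=1+i$ and $S_1=S_2=2+2i$, so all inversions are defined. We apply Lemma~\ref{lem:jordan} to this input. The resulting algorithm is applicable to $(1+i+j+k)I$ in every size.
\end{proof}

If an invertible square root $A^{1/2}$ were available, three multiplications would be enough. The matrices $b_1=A^{-1/2}BA^{-1/2}$ and $b_2=A^{-1/2}CA^{-1/2}$ would be free, as would the passage from $b_2b_1$ to $\langle C,B\rangle=A^{1/2}(b_2b_1)A^{1/2}$, and likewise for the other two products in line 2. We show next that the absence of this square root costs exactly two multiplications.

\subsection{The lower bound and the optimality of the algorithm over \texorpdfstring{$M_n(\CC)$}{the complex numbers}}\label{sec:lower}
We need four lemmas. Throughout, $\cA$ is a complex algorithm without conjugations that is valid in every size and has $m$ multiplications. Real algorithms are a special case.

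We may run $\cA$ on complex matrices $A,B,C,D$. The input is then an element of $M_n(\CC)\otimes_\RR\HH$, in which the units $i,j,k$ commute with the complex scalars. Real points are Zariski dense, so $\cA$ still returns $Z^{-1}$ whenever it is applicable.

Let $\cA^\circ$ be obtained from $\cA$ by replacing each product $UV$ by $\frac12U\circ V$ and each transpose $U^\tp$ by $U$. For $n=1$ the two algorithms coincide. We write $u_\ell,v_\ell$ for the two steps of $\cA^\circ$ that enter the $\ell$th replaced product, where $1\le\ell\le m$.

\begin{lemma}\label{lem:sym}
Suppose that $\cA^\circ$ is applicable to $Z\in M_n(\CC)\otimes_\RR\HH$ and that $[u_\ell(Z),v_\ell(Z)]=0$ for all $\ell$. Then $\cA^\circ$ returns $Z^{-1}$.
\end{lemma}
\begin{proof}
Every step $f$ of $\cA^\circ$ respects direct sums and simultaneous similarity, and satisfies $f(Z^\tp)=f(Z)^\tp$. Write $\left[\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right]=S^\tp S$ with $S\in \mathrm{GL}_{2n}(\CC)$, and put $Z'=S(Z\oplus Z^\tp)S^{-1}$. Then $Z'$ satisfies the hypotheses of the lemma, and its four components are symmetric.

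On the input $Z'$, all steps of $\cA^\circ$ are therefore symmetric, and $\frac12u_\ell\circ v_\ell=u_\ell v_\ell$. By induction on the steps, $\cA$ is applicable to $Z'$ and computes the same matrices as $\cA^\circ$. So $\cA^\circ$ inverts $Z'$, and hence also $Z$.
\end{proof}

Next we choose a point at which to expand $\cA^\circ$. For $n=1$, the $u_\ell$ and $v_\ell$ are rational functions on $\CC^4$. Let $\Eu=A\partial_A+B\partial_B+C\partial_C+D\partial_D$ be the Euler field, and consider the forms
\begin{equation}\label{eq:forms}
du_\ell\wedge dv_\ell\qquad\text{and}\qquad(\Eu u_\ell)\,dv_\ell-(\Eu v_\ell)\,du_\ell .
\end{equation}
Choose an invertible $q\in\CC\otimes_\RR\HH$ to which $\cA$ is applicable, and at which none of these forms vanishes unless it vanishes identically. The algorithm $Z\mapsto\cA(qZ)\,q$ also computes $Z^{-1}$ with $m$ multiplications, and $\Eu$ is invariant under linear changes of coordinates. So we may assume that $q=1$. That is, $\cA$ is applicable to $Z=1$, and
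\begin{equation}\label{eq:generic}
\text{a form in \eqref{eq:forms} that vanishes at $Z=1$ vanishes identically.}
\end{equation}

Let $R=\CC\langle\!\langle a,b_1,b_2,b_3\rangle\!\rangle$ be the ring of power series in four noncommuting letters. Let $\fm$ be its maximal ideal, and let $f\mapsto f^*$ be the linear map that reverses every word. We run $\cA^\circ$ in $R$ on the input
\begin{equation}\label{eq:subst}
A=1+a,\qquad B=A^{1/2}b_1A^{1/2},\qquad C=A^{1/2}b_2A^{1/2},\qquad D=A^{1/2}b_3A^{1/2},
\end{equation}
where $A^{1/2}$ is the binomial series. All inversions are defined, because the constant term of a step is its value at $Z=1$. Every step $f$ satisfies $f^*=f$. We put
\[
r_\ell=[u_\ell,v_\ell]\in\fm^2 .
\]

Let $\cE$ be the completed tensor product of $R$ and $R^{\mathrm{op}}$. Its elements are the formal sums $\sum\lambda_{w,w'}\,w\otimes w'$ over pairs of words, and it acts on $R$ by $g\mapsto\sum\lambda_{w,w'}\,wgw'$. It is a local ring, whose maximal ideal $\cE_+$ consists of the sums with zero constant term. Let
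\[
\cI=\cE r_1+\dots+\cE r_m .
\]
This is a two-sided ideal of $R$, and $\cI^*=\cI$ because $r_\ell^*=-r_\ell$. Moreover $\cI=\bigcap_N(\cI+\fm^N)$. Indeed, membership in $\cI$ is a system of linear equations for the coefficients $\lambda$, each with finitely many unknowns, and such a system is solvable if all its finite subsystems are.

\begin{lemma}\label{lem:ideal}
The ideal $\cI$ contains series $\rho_1,\rho_2,\rho_3$ that equal $[b_2,b_3]$, $[b_3,b_1]$, $[b_1,b_2]$, respectively, up to words with at least three letters $b$.
\end{lemma}
\begin{proof}
Let $y_0,\dots,y_3\in R$ be the components of $Z^{-1}$, and let $y_0^\circ,\dots,y_3^\circ$ be the outputs of $\cA^\circ$. For $N\ge1$, the regular representation embeds the finite-dimensional algebra $R/(\cI+\fm^N)$ in a complex matrix algebra. The image of \eqref{eq:subst} satisfies the hypotheses of Lemma~\ref{lem:sym}. Hence $y_p-y_p^\circ\in\cI+\fm^N$ for all $N$, and so $y_p-y_p^\circ\in\cI$. Reversal fixes $y_p^\circ$ and preserves $\cI$, so $y_p-y_p^*\in\cI$.

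With $b=ib_1+jb_2+kb_3$ we have $A^{1/2}Z^{-1}A^{1/2}=1-b+b^2-\cdots$ and
\[
b^2=-(b_1^2+b_2^2+b_3^2)+i[b_2,b_3]+j[b_3,b_1]+k[b_1,b_2].
\]
Thus we may take $\rho_p=\frac12A^{1/2}(y_p-y_p^*)A^{1/2}$ for $p=1,2,3$.
\end{proof}

Let $W$ be the complex span of $b_1,b_2,b_3$. We identify $x\wedge y$ with $x\otimes y-y\otimes x$, and hence with $[x,y]$ when $x,y$ are linear in the letters. The quadratic part of $r_\ell$ is then a decomposable bivector
\[
\omega_\ell\in\Lambda^2(\CC a\oplus W),
\]
namely the value of $du_\ell\wedge dv_\ell$ at $Z=1$. The quadratic part of any element of $\cI$ is a linear combination of the $\omega_\ell$. So Lemma~\ref{lem:ideal} gives
\begin{equation}\label{eq:span}
\Lambda^2W\subseteq\operatorname{span}(\omega_1,\dots,\omega_m),
\end{equation}
and in particular $m\ge3$. We call the index $\ell$ \emph{flat} if $0\ne\omega_\ell\in\Lambda^2W$.

To go further we keep all powers of $a$. For $f\in R$, let $f^{(d)}$ be the part of $f$ with exactly $d$ letters $b$. We record the powers of $a$ in different positions by different commuting variables:
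\begin{gather*}
a^e\leftrightarrow(t-1)^e,\qquad a^eb_pa^{e'}\leftrightarrow(s-1)^e(t-1)^{e'}\,b_p,\\
a^eb_pa^{e'}b_{p'}a^{e''}\leftrightarrow(s-1)^e(t-1)^{e'}(s'-1)^{e''}\,b_p\otimes b_{p'} .
\end{gather*}
From now on, a \emph{series} is a formal power series in $s-1$, $t-1$, $s'-1$. Thus $f^{(0)}(t)$, $f^{(1)}(s,t)$ and $f^{(2)}(s,t,s')$ are series with values in $\CC$, $W$ and $W\otimes W$. Products obey $(fg)^{(0)}=f^{(0)}g^{(0)}$ and
\begin{equation}\label{eq:product}
\begin{aligned}
(fg)^{(1)}&=f^{(0)}(s)\,g^{(1)}(s,t)+f^{(1)}(s,t)\,g^{(0)}(t),\\
(fg)^{(2)}&=f^{(0)}(s)\,g^{(2)}(s,t,s')+f^{(1)}(s,t)\otimes g^{(1)}(t,s')+f^{(2)}(s,t,s')\,g^{(0)}(s').
\end{aligned}
\end{equation}
We call a $W$-valued series in $s,t$ \emph{odd} if its coordinates lie in $\sqrt{st}\cdot\CC(s,t)$. Finally we put $\delta f(s,t)=f^{(0)}(s)-f^{(0)}(t)$ and
\begin{gather*}
\varphi_\ell=u_\ell^{(1)},\qquad\psi_\ell=v_\ell^{(1)},\qquad\pi_\ell(s,t)=\varphi_\ell(s,t)\wedge\psi_\ell(s,t),\\
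T_\ell(s,t,s')=\varphi_\ell(s,t)\otimes\psi_\ell(t,s')-\psi_\ell(s,t)\otimes\varphi_\ell(t,s').
\end{gather*}

\begin{lemma}\label{lem:parts}
The following hold for every $\ell$.
\begin{enumerate}[(a)]
\item The series $\varphi_\ell$ and $\psi_\ell$ are odd and symmetric in $s,t$.
\item We have $r_\ell^{(0)}=0$ and
\[
r_\ell^{(1)}=\delta u_\ell\,\psi_\ell-\delta v_\ell\,\varphi_\ell,\qquad
r_\ell^{(2)}=T_\ell+\delta u_\ell(s,s')\,v_\ell^{(2)}-\delta v_\ell(s,s')\,u_\ell^{(2)}.
\]
The series $r_\ell^{(1)}$ is odd and antisymmetric in $s,t$, and $r_\ell^{(2)}(s,t,s)=T_\ell(s,t,s)=\pi_\ell(s,t)$.
\item If $\omega_\ell\in\Lambda^2W$, then $\pi_\ell(s,s)=\omega_\ell$. If $\ell$ is flat, then $r_\ell^{(1)}=0$ and $r_\ell^{(2)}=T_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
For every step $f$ of $\cA^\circ$, the series $f^{(0)}$ is rational and $f^{(1)}$ is odd. This is true for the inputs: for example, $A^{(0)}=t$ and $B^{(1)}=\sqrt{st}\,b_1$. It is preserved by linear combinations, by products because of \eqref{eq:product}, and by inversion because
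\[
(f^{-1})^{(1)}=-\frac{f^{(1)}(s,t)}{f^{(0)}(s)f^{(0)}(t)}.
\]
Also $f^*=f$ gives $f^{(1)}(s,t)=f^{(1)}(t,s)$. This proves (a), and (b) now follows from \eqref{eq:product}.

For (c), let the letters commute. A step $f$ becomes the Taylor series of the rational function that it defines for $n=1$, in the coordinates $(A,b_1,b_2,b_3)=(A,B/A,C/A,D/A)$. Its terms of degree at most one in the $b_p$ are $f^{(0)}(A)+f^{(1)}(A,A)$. So $\pi_\ell(s,s)$ is the $\Lambda^2W$-part of $du_\ell\wedge dv_\ell$ at the point $(s,0,0,0)$. If $\omega_\ell=0$, then it is zero by \eqref{eq:generic}.

Suppose that $\ell$ is flat. In these coordinates $\Eu=A\partial_A$. The second form in \eqref{eq:forms} is the contraction of the first with $\Eu$, so it vanishes at $Z=1$. By \eqref{eq:generic} it vanishes identically. Since $du_\ell\wedge dv_\ell\ne0$, we get $\Eu u_\ell=\Eu v_\ell=0$, so $u_\ell$ and $v_\ell$ do not depend on $A$ in these coordinates. Hence $u_\ell^{(0)}$, $v_\ell^{(0)}$, $\varphi_\ell(s,s)$ and $\psi_\ell(s,s)$ are constant. Together with (b), this gives the remaining claims.
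\end{proof}

The last lemma is the place where the square root is used. It makes no reference to algorithms.

\begin{lemma}\label{lem:root}
Let $\varphi,\psi,\eta$ be odd series, with $\varphi,\psi$ symmetric in $s,t$ and $\eta$ symmetric or antisymmetric. Let $\omega\in\Lambda^2W$ be constant, with exterior product $\omega\wedge\eta\ne0$. Then there is no identity
\begin{equation}\label{eq:root}
\varphi(s,t)\otimes\psi(t,s')-\psi(s,t)\otimes\varphi(t,s')=\sigma+\eta(s,t)\otimes\alpha+\beta\otimes\eta(t,s')
\end{equation}
in which $\alpha,\beta$ are $W$-valued series and $\sigma$ is a $\Lambda^2W$-valued series with $\sigma(s,t,s)=\omega$.
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:root} holds. As $\dim W=3$, there is a basis $e_1,e_2,e_3$ with $\omega=e_1\wedge e_2$. The third coordinate $\eta_3$ of $\eta$ is then nonzero. Let $P(s,t)$ be the $2\times3$ matrix of the projection onto $\operatorname{span}(e_1,e_2)$ along $\eta(s,t)$. Its entries are $0$, $1$, $-\eta_1/\eta_3$ and $-\eta_2/\eta_3$, which are symmetric rational functions of $s,t$. Let $M(s,t)$ be the $2\times2$ matrix with columns $P\varphi$ and $P\psi$. Then $M(s,t)=M(t,s)$, and the entries of $M$ lie in $\sqrt{st}\cdot\CC(s,t)$.

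We identify $x\otimes y$ with $xy^\tp$, and write $\sigma=\omega+(s'-s)\tau$ with $\tau$ a skew-symmetric $3\times3$ matrix of series. Applying $P(s,t)\otimes P(s',t)$ to \eqref{eq:root} gives
\[
M(s,t)\,J\,M(s',t)^\tp=J+(s'-s)\,P(s,t)\,\tau\,P(s',t)^\tp,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The only denominators here are $\eta_3(s,t)$ and $\eta_3(s',t)$, so we may set $s'=s$, before or after differentiating in $s'$.

Setting $s'=s$ gives $\det M=1$, and hence $MJ=JM^{-\tp}$. Differentiating first shows that $MJ(\partial_sM)^\tp$ is skew-symmetric, so it equals $\lambda J$ for a scalar $\lambda(s,t)$. Thus $\partial_sM=\lambda M$. Then $0=\partial_s\det M=2\lambda$, so $\partial_sM=0$. By symmetry $\partial_tM=0$ as well. Hence $M$ is a constant invertible matrix with entries in $\sqrt{st}\cdot\CC(s,t)$. This is impossible, since $\sqrt{st}$ is not a rational function.
\end{proof}

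\begin{theorem}\label{thm:main}
A real algorithm that is valid in every size $n\ge1$ has at least five multiplications. A complex algorithm that is valid in every size $n\ge1$ has at least three. The first bound is attained by Algorithm~\ref{alg:five}, and the second by either branch of the complex Frobenius inversion \cite[Algorithm~1]{CUY23}.
\end{theorem}

The theorem places no restriction on the number of inversions, linear combinations, transpositions or conjugations.

\begin{proof}
The bounds are attained by Proposition~\ref{prop:five} and \cite[Section~4.1]{CUY23}. In a complex algorithm we may compute the conjugate of each step alongside the step itself, since the inputs $A,B,C,D$ are real. This removes all conjugations and doubles the number of multiplications. For both lower bounds, it is therefore enough to show that the algorithm $\cA$ of this subsection has $m\ge5$. Suppose not. After adding dummy products $I\cdot I$, we may assume that $m=4$.

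The vector space $\cI/\cE_+\cI$ is spanned by $r_1,\dots,r_4$. The classes of $\rho_1,\rho_2,\rho_3$ in it are linearly independent, because their quadratic parts are independent and $\cE_+\cI\subseteq\fm^3$. After renumbering, the space is spanned by $\rho_1,\rho_2,\rho_3,r_4$. Nakayama's lemma gives
\[
\cI=\cE\rho_1+\cE\rho_2+\cE\rho_3+\cE r_4 .
\]
We express each $r_\ell$ in terms of these generators. Comparing quadratic parts gives
\begin{equation}\label{eq:quad}
\omega_\ell\in\Lambda^2W+\CC\omega_4 .
\end{equation}

Put $\theta=r_4^{(1)}$. We have $r_4^{(0)}=\rho_p^{(0)}=0$ and $\rho_p^{(1)}=0$, and $\rho_p^{(2)}$ is a constant element of $\Lambda^2W$. Multiplying by powers of $a$ on the left and on the right affects only the first and the last variable. So comparing the parts with one and two letters $b$ gives
\begin{align}
r_\ell^{(1)}(s,t)&=c_\ell(s,t)\,\theta(s,t),\label{eq:level1}\\
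r_\ell^{(2)}(s,t,s')&=\sigma_\ell(s,s')+c_\ell(s,s')\,r_4^{(2)}(s,t,s')+\theta(s,t)\otimes\alpha_\ell+\beta_\ell\otimes\theta(t,s').\label{eq:level2}
\end{align}
Here $c_\ell$ is a scalar series in two variables, $\alpha_\ell,\beta_\ell$ are $W$-valued series, and $\sigma_\ell$ is a $\Lambda^2W$-valued series that does not involve $t$. In each of three cases we find a flat index $\ell$ for which \eqref{eq:level2} leads to an identity forbidden by Lemma~\ref{lem:root}. We use Lemma~\ref{lem:parts} throughout.

\smallskip
\emph{Case 1: $\theta\ne0$.} For flat $\ell$, equation \eqref{eq:level1} gives $c_\ell=0$. Hence
\[
T_\ell=\sigma_\ell(s,s')+\theta(s,t)\otimes\alpha_\ell+\beta_\ell\otimes\theta(t,s').
\]
Since $\theta(s,s)=0$, setting $s=t=s'$ gives $\sigma_\ell(s,s)=\pi_\ell(s,s)=\omega_\ell$. By Lemma~\ref{lem:root} with $\eta=\theta$, it remains to find a flat $\ell$ with $\omega_\ell\wedge\theta\ne0$.

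If $\omega_4\in\Lambda^2W$, then by \eqref{eq:span} and \eqref{eq:quad} the $\omega_\ell$ with $\ell$ flat span $\Lambda^2W$, and one of them will do. Otherwise $\omega_4\in a\wedge w+\Lambda^2W$ for some nonzero $w\in W$, and the term of lowest order in $\theta$ is $(s-t)w$. By \eqref{eq:quad} we can write $\omega_\ell=\lambda_\ell\,a\wedge w+\gamma_\ell$ with $\lambda_\ell\in\CC$ and $\gamma_\ell\in\Lambda^2W$. By \eqref{eq:span}, there is an $\ell$ for which $\omega_\ell\wedge w=\gamma_\ell\wedge w$ is nonzero. As $\omega_\ell$ is decomposable,
\[
0=\omega_\ell\wedge\omega_\ell=2\lambda_\ell\,a\wedge w\wedge\gamma_\ell ,
\]
and so $\lambda_\ell=0$. This $\ell$ is flat, and $\omega_\ell\wedge\theta\ne0$.

\smallskip
In the other two cases $\theta=0$. Then $\omega_4\in\Lambda^2W$. So all $\omega_\ell$ lie in $\Lambda^2W$, those with $\ell$ flat span it, and $\pi_\ell(s,s)=\omega_\ell$ for all $\ell$. For flat $\ell$, equation \eqref{eq:level2} becomes
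\begin{equation}\label{eq:flat}
T_\ell=\sigma_\ell(s,s')+c_\ell(s,s')\,r_4^{(2)} .
\end{equation}
At $s'=s$ this reads $\pi_\ell(s,t)=\sigma_\ell(s,s)+c_\ell(s,s)\pi_4(s,t)$. Setting also $t=s$ and subtracting, we obtain
\begin{equation}\label{eq:diag}
\sigma_\ell(s,s)=\omega_\ell-c_\ell(s,s)\,\omega_4,\qquad
\pi_\ell(s,t)-\omega_\ell=c_\ell(s,s)\bigl(\pi_4(s,t)-\omega_4\bigr).
\end{equation}

\smallskip
\emph{Case 2: $\theta=0$ and $\pi_4$ is not constant.} Both $\pi_\ell$ and $\pi_4$ are symmetric in $s,t$. So for flat $\ell$, \eqref{eq:diag} gives $c_\ell(s,s)=c_\ell(t,t)$. Thus $c_\ell(s,s)$ is constant, and so is $\omega_\ell'=\sigma_\ell(s,s)$. Together with $\omega_4$, the $\omega_\ell'$ span $\Lambda^2W$. Hence two of them are linearly independent.

Since $\pi_4\ne0$, the vectors $\varphi_4,\psi_4$ are linearly independent over the field of fractions of the series. A bivector whose exterior products with $\varphi_4$ and $\psi_4$ both vanish is proportional to $\pi_4$. So $\omega_\ell'\wedge\eta\ne0$ for some flat $\ell$ and some $\eta\in\{\varphi_4,\psi_4\}$.

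By the same independence, $\theta=0$ forces $\delta u_4=\delta v_4=0$, so that $r_4^{(2)}=T_4$. For either choice of $\eta$, the series $c_\ell T_4$ has the form $\eta(s,t)\otimes\alpha+\beta\otimes\eta(t,s')$. Hence \eqref{eq:flat} contradicts Lemma~\ref{lem:root} with $\omega=\omega_\ell'$.

\smallskip
\emph{Case 3: $\theta=0$ and $\pi_4$ is constant.} Now $\pi_4=\omega_4$, and \eqref{eq:diag} gives $\pi_\ell(s,t)=\omega_\ell$ for every flat $\ell$. So $\varphi_\ell$ and $\psi_\ell$ take values in the plane $W_\ell=\{w\in W:\omega_\ell\wedge w=0\}$, and $T_\ell$ takes values in $W_\ell\otimes W_\ell$. Choose three flat indices whose $\omega_\ell$ form a basis of $\Lambda^2W$. The three planes $W_\ell$ have zero intersection, and so do the three spaces $W_\ell\otimes W_\ell$.

Let $\Sym$ denote the projection of $W\otimes W$ onto the symmetric tensors along $\Lambda^2W$. By \eqref{eq:flat},
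\[
\Sym T_\ell=c_\ell(s,s')\Sym r_4^{(2)} .
\]
If the left side were nonzero for all three indices, then $\Sym r_4^{(2)}$ would be a nonzero series with values in each of the three spaces $W_\ell\otimes W_\ell$. This is impossible, so one of these $T_\ell$ is $\Lambda^2W$-valued. It satisfies $T_\ell(s,t,s)=\omega_\ell$. This contradicts Lemma~\ref{lem:root} with $\sigma=T_\ell$, $\alpha=\beta=0$ and $\eta=\sqrt{st}\,w$ for any $w\in W\setminus W_\ell$.
\end{proof}

\subsection{An algorithm with one multiplication for \texorpdfstring{$n\ge2$}{larger sizes} and its optimality}
Theorem~\ref{thm:main} fails if the size $n=1$ is dropped, because an algorithm may then invert commutators.

\begin{theorem}\label{thm:one}
There is a real algorithm with one multiplication that is valid in every size $n\ge2$. No real or complex algorithm without multiplications is valid in any size $n\ge2$.
\end{theorem}
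\begin{proof}
Put $K=[A,B]$, $L=[K,C]$ and $G=[K,L]$. For each $n\ge2$, the matrix $G$ is invertible for generic $Z$. To see this, let $E_{p,p'}$ be the matrix units, take $A=\sum_{p<n}p(n-p)E_{p,p+1}$ and $B=\sum_{p<n}E_{p+1,p}$, and let $C$ be the matrix of an $n$-cycle. Then $K$ is diagonal with distinct entries $n+1-2p$, and $G_{pp'}=(K_{pp}-K_{p'p'})^2C_{pp'}$.

Let $\cU$ be the set of inputs of all sizes $n\ge2$ for which $G$ is invertible and the algorithm of Proposition~\ref{prop:five} is applicable. It is nonempty and Zariski open in each such size. Let $\cJ$ be the smallest real vector space of matrix-valued functions on $\cU$ that contains $I,A,B,C,D$ and $AB$, is closed under $\circ$, and contains the inverse of each member that is invertible throughout $\cU$. By \eqref{eq:triple}, it is closed under triple products.

We claim that $\cJ$ is closed under multiplication. The set $\cM=\{X\in\cJ:X\cJ\subseteq\cJ\}$ is closed under linear combinations and products. If $U,V,UV\in\cJ$, then $VU=U\circ V-UV\in\cJ$, and the identity
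\[
[U,V]Y=\{U,V,Y\}-(VU)\circ Y
\]
shows that $[U,V]\in\cM$. Hence $K\in\cM$ and $[\cM,\cJ]\subseteq\cM$, so $L,G\in\cM$. Also $G^{-1}\in\cM$, because $G^{-1}Y=G^{-1}(Y\circ G-GY)G^{-1}$. For every $X\in\cJ$, the Leibniz rule now gives
\[
X=G^{-1}\bigl([K,LX]-L[K,X]\bigr)\in\cM .
\]
This proves the claim.

It follows that every step of the algorithm of Proposition~\ref{prop:five} lies in $\cJ$. So on $\cU$ we can compute $Z^{-1}$ from the single product $AB$ by Jordan products, inversions and linear combinations. We apply Lemma~\ref{lem:jordan} to two elements of $\cU$, of sizes $2$ and $3$. The resulting algorithm is applicable to all direct sums of copies of these two inputs. Hence it is applicable to a nonempty Zariski open subset of $\cU$ in every size $n\ge2$, and it is valid in these sizes.

For the second statement, note that every step $f$ of an algorithm without multiplications satisfies $f(Z^\tp)=f(Z)^\tp$. If such an algorithm were valid in size $n$, then $Z^\tp(Z^{-1})^\tp=I$ would hold on a dense set, and by continuity for all invertible $Z$. But transposition is well known not to preserve invertibility over $\HH$ \cite{Zhang97}. For instance, $\left[\begin{smallmatrix}1&i\\ j&k\end{smallmatrix}\right]\oplus I_{n-2}$ is invertible because $k-ji=2k$, and its transpose is singular because $k-ij=0$.
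\end{proof}

By Theorem~\ref{thm:main} and the last paragraph of Section~\ref{sec:model}, this algorithm must break down on every diagonal matrix. The same is true of any real algorithm with at most four multiplications that is valid in arbitrarily large sizes.

\section{Comparison with existing methods}
Table~\ref{tab:compare} collects the operation counts under the conventions of Section~\ref{sec:model}. The numbers in parentheses are those stated in \cite{CUY23}. The last column is the minimum over all algorithms for the given field and range of sizes.

\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}
\toprule
algorithm & field & sizes & inversions & multiplications & minimum\\
\midrule
complex Frobenius \cite[Alg.~1]{CUY23} & $\CC$ & $n\ge1$ & $2$ & $3$ & $3$\\
skew real \cite{Turner09}, \cite[Alg.~5]{CUY23} & $\RR$ & $n\ge1$ & $4$ & $18$ $(16)$ & $5$\\
real Frobenius \cite[Alg.~2]{CUY23} & $\RR$ & $n\ge1$ & $4$ & $15$ $(13)$ & $5$\\
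Algorithm~\ref{alg:five} & $\RR$ & $n\ge1$ & $O(1)$ & $5$ & $5$\\
Theorem~\ref{thm:one} & $\RR$ or $\CC$ & $n\ge2$ & $O(1)$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\smallskip
\caption{numbers of operations on $n\times n$ matrices}
\label{tab:compare}
\end{table}

The constants $O(1)$ are large, since Lemma~\ref{lem:jordan} spends six inversions on each Jordan product. The last two rows show that the lower bounds are sharp. They are not meant for numerical use.

We can also compare with Strassen's block inversion \cite{Strassen69}, which has six multiplications. We define algorithms and validity as before, with $A,B,C,D$ now the four $n\times n$ blocks of a $2n\times2n$ matrix.

\begin{corollary}\label{cor:block}
Consider algorithms over $\RR$, or over $\CC$ without conjugations, that invert $\left[\begin{smallmatrix}A&B\\ C&D\end{smallmatrix}\right]$ and are valid for every block size $n\ge1$. The least number of multiplications in such an algorithm is five.
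\end{corollary}
\begin{proof}
By Zariski density, a real algorithm remains correct on complex blocks. Since $M_2(\CC)\simeq\CC\otimes_\RR\HH$, a linear change of inputs and outputs turns it into an algorithm $\cA$ as in Section~\ref{sec:lower}. The same holds for a complex algorithm without conjugations. The proof of Theorem~\ref{thm:main} then gives the lower bound.

For generic blocks, the four blocks of the inverse are
\[
(A-BD^{-1}C)^{-1},\quad(C-DB^{-1}A)^{-1},\quad(B-AC^{-1}D)^{-1},\quad(D-CA^{-1}B)^{-1}.
\]
After lines 1--3 of Algorithm~\ref{alg:five}, Lemma~\ref{lem:pivot} yields all four by inversions, linear combinations and Jordan products. It remains to apply Lemma~\ref{lem:jordan} to the scalar input $(A,B,C,D)=(1,1,1,2)$.
\end{proof}

\section{Discussion}
We have found the exact number of multiplications in a size-independent inversion formula for quaternion matrices when inversions are free. For formulae valid in all sizes, a complex matrix needs no real multiplication, while a quaternion matrix needs five real ones or three complex ones. Three of the five are forced by the commutators in the quadratic term of the inverse. The other two are forced by the absence of $A^{1/2}$.

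Two questions remain open. The first is how many real multiplications are needed when only four real inversions are allowed. For algorithms valid in all sizes, the answer lies between $5$ and $15$. The second is whether the bound of five persists for one fixed large $n$, among algorithms applicable to the identity matrix. Our proof does not decide this, because Lemma~\ref{lem:ideal} uses matrices of unbounded size.

\end{document}
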